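\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hb}{\hat\beta}
\newcommand{\rem}{\vskip .2cm\noindent$\bullet$~~}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\LARGE\bf The price of concavity on one-step estimator paths}

\vskip 1cm
\noindent
The gamma lasso imitates $\ell_0$ penalized regression with a sequence of weighted lasso fits, each taking its weights from the fit before. A scale $\gamma$ moves the underlying cost from $\ell_1$ toward $\ell_0$. We determine how close the best fit on this path comes to the $\ell_0$ fit in the worst case. Take $p$ standardized covariates whose Gram matrix has smallest eigenvalue at least $\phi^2$, and an $\ell_0$ penalty $\nu$ that selects at most $s$ of them. The worst-case mean squared distance is of exact order
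\[
\nu\,\min\big\{p,~s(1+\gamma\sqrt\nu)^2/\phi^2\big\}.
\]
This holds for $\phi\le1/4$, for grid ratios $\delta\in[1/2,1)$ with $(1-\delta)\log(1/\phi)$ bounded, and for $s$ between a multiple of $\log\log(p/(1-\delta))$ and $p/2$. So no $\gamma$ improves on the worst-case order of the lasso, and large $\gamma$ is quadratically worse until the order of unpenalized least squares is reached. The lower bound comes from a design on which many false covariates enter in one segment and a fixed fraction of them never leave. The same design gives a lower bound under Gaussian noise that is sharp in $\gamma$ up to logarithmic factors.

\section{Introduction}

Concave penalties are used in regression because they resemble the $\ell_0$ penalty more than the lasso does. They are also harder to optimize, and the path of one-step estimators (POSE) of Taddy (2017) is an economical response. It runs down a grid of penalty levels and solves one weighted lasso at each, discounting the coefficients that were large at the previous level. In the version called the gamma lasso, a coefficient last estimated at $\hb_j$ receives weight $1/(1+\gamma|\hb_j|)$.

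Taddy supports the method with an unusual guarantee. No model is assumed. A weighted lasso fit is compared directly with the $\ell_0$ penalized fit to the same data. If the latter has penalty $\nu$ and support $S$, their mean squared distance is at most $4\lambda^2\|\omega_S\|^2$ divided by a restricted eigenvalue, provided that $\lambda\omega_j>\sqrt{2\nu}$ for all $j\notin S$. For the lasso this is of order $\nu s/\phi^2$. Adapting the weights reduces $\|\omega_S\|$, which suggests an improvement. As Taddy notes, it can also break the proviso once a false covariate enters. Since the weights are themselves produced by the path, the bound does not tell us what the algorithm achieves.

This article answers that question in the worst case, with the penalty level chosen in hindsight. Under the conditions listed in the abstract, we show that
\begin{itemize}
\item {\it no POSE weights improve the order} $\nu\min\{p,s/\phi^2\}$;
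\item the gamma lasso loses {\it at most} a further factor of order $(1+\gamma\sqrt\nu)^2$, with no proviso on its weights; and
\item {\it this loss occurs}, up to the ceiling $\nu p$ set by least squares.
\end{itemize}
The last point is the main contribution, and it has a statistical counterpart. Fix the grid ratio, let $p$ be large, and let $n\ge p+2$. There is a Gaussian linear model with $O(\log\log p)$ signals and smallest Gram eigenvalue at least $1/16$ for which the following holds. If $\gamma\sigma/\sqrt n$ exceeds a constant times $\sqrt p$, then with high probability {\it every} gamma lasso fit has prediction error of order at least $\sigma^2p/n$. The lasso, on the same data, attains $O(\sigma^2\log p\,\log\log p/n)$.

Section \ref{sec:paths} defines the paths and their worst-case distance. Section \ref{sec:upper} reviews earlier theory and proves the upper bound. Section \ref{sec:lower} constructs the examples, Section \ref{sec:gauss} treats Gaussian noise, and Section \ref{sec:disc} notes what remains open.

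\section{Paths and their distance from an $\ell_0$ oracle}
\label{sec:paths}

For vectors in $\mathbb R^n$ write $\ip{a}{b}=a'b/n$ and $\|a\|_n^2=\ip aa$. For coefficient vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. The design $X$ has full column rank, with centered columns $\chi_1,\ldots,\chi_p$ scaled to $\|\chi_j\|_n=1$. An intercept then has no effect on the other coefficients, and we omit it.

POSE starts from $\lambda_1=\max_j|\ip{\chi_j}{y}|$ and $\hb^1=0$. Given a grid ratio $\delta\in[1/2,1)$, it computes
\begin{equation}\label{pose}
\lambda_t=\delta\lambda_{t-1},\qquad
\hb^t=\mathop{\rm argmin}_\beta~\tfrac12\|y-X\beta\|_n^2+\lambda_t\sum_j\omega_j^t|\beta_j|,\qquad t=2,3,\ldots
\end{equation}
We let the path run indefinitely; stopping early cannot weaken a lower bound. Call the weights {\it admissible} if $0\le\omega_j^t\le1$, with $\omega_j^t=1$ whenever $\hb_j^{t-1}=0$. This covers POSE for every nondecreasing concave cost with unit slope at zero. With $g_j=\ip{\chi_j}{y-X\hb^t}$, the unique solution of (\ref{pose}) is characterized by
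\begin{equation}\label{kkt}
|g_j|\le\lambda_t\omega_j^t\qquad\text{and}\qquad g_j\hb^t_j=\lambda_t\omega_j^t|\hb_j^t|\qquad\text{for all }j.
\end{equation}

The gamma lasso (GL) uses $\omega_j^t=(1+\gamma|\hb_j^{t-1}|)^{-1}$, the slope of the cost $\gamma^{-1}\log(1+\gamma|\beta|)$. At $\gamma=0$ it is the lasso. Dividing $y$ by a constant and multiplying $\gamma$ by that constant only rescales the path, and we use this to choose convenient units.

The {\it $\ell_0$ oracle} is a minimizer $\beta^S$, with support $S$, of $\frac12\|y-X\beta\|_n^2+\nu\|\beta\|_0$. Put
\[
\tau=\sqrt{2\nu},\qquad e=y-X\beta^S,\qquad D_t=\|X(\hb^t-\beta^S)\|_n^2 .
\]

\begin{definition}
The class $\mathcal C(p,s,\phi,\nu)$ consists of all $(X,y,\beta^S)$, of any sample size, such that $X'X/n$ has smallest eigenvalue at least $\phi^2$ and $\beta^S$ is an $\ell_0$ oracle with $|S|\le s$. The worst-case distance of the gamma lasso is
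$W(\gamma)=\sup_{\mathcal C}\,\inf_{t\ge1}D_t$.
\end{definition}

\noindent
The infimum over $t$ means that our lower bounds apply to cross-validation, to information criteria, and to every other way of choosing a fit from the path. Taddy's restricted eigenvalue is at least $\phi^2$ on $\mathcal C$, whatever the cone. We will compare $W(\gamma)$ with
\[
Q(\gamma)=\nu\min\big\{p,~s(1+\gamma\tau)^2/\phi^2\big\}.
\]

\section{Approximation to the oracle under any concavity}
\label{sec:upper}

One-step weights go back to Zou and Li (2008), and the log penalty weights to Cand\`es, Wakin and Boyd (2008). Zhang (2010) analyzes repeated reweighting through a recursion between the errors of successive stages, a strategy that we also follow. The guarantees of Wang, Liu and Zhang (2014), Loh and Wainwright (2015) and Feng and Zhang (2019) for local solutions ask that the concavity of the penalty be dominated by a restricted or sparse eigenvalue. For GL this means $\lambda\gamma\lesssim\phi^2$. Global and approximately global minimizers tolerate much more concavity (Zhang and Zhang, 2012), and for the log penalty they can benefit from it (Pan and Zhang, 2015). But a path need not find them.

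The bound below places no restriction on $\gamma$. We first record what $\ell_0$ optimality says about the residual. The lemma is a form of the null consistency of Zhang and Zhang (2012), related to the exact relaxation of Soubies, Blanc-F\'eraud and Aubert (2015). Its proof is Maurey's random rounding argument.

\begin{lemma}\label{round}
For every $v\in\mathbb R^p$,
$\ip{e}{Xv}\le\frac12\|Xv\|_n^2+\sum_{j\notin S}\min\{\tau|v_j|,\nu\}$.
\end{lemma}

\begin{proof}
Comparing $\beta^S$ with $\beta^S+v$ gives
\begin{equation}\label{opt}
\ip{e}{Xv}\le\tfrac12\|Xv\|_n^2+\nu\|v_{S^c}\|_0\qquad\text{for all }v.
\end{equation}
Independently for each $j\notin S$ with $|v_j|<\tau$, replace $v_j$ by $\tau\,{\rm sign}(v_j)$ with probability $|v_j|/\tau$ and by zero otherwise. Apply (\ref{opt}) to this random vector, whose mean is $v$, and take expectations. A rounded coordinate contributes $\frac12(\tau|v_j|-v_j^2)$ through its variance and $\tau|v_j|/2$ through the penalty. The total, $\tau|v_j|-v_j^2/2$, is at most $\min\{\tau|v_j|,\nu\}$. Each remaining $j\notin S$ contributes $\nu\le\tau|v_j|$.
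\end{proof}

\begin{theorem}\label{upper}
Let $\gamma\ge0$, $0<\phi\le1$ and $\delta\in[1/2,1)$, and put $\epsilon=\delta^{-2}-1$. Then
\[
W(\gamma)\le96\,(\mathrm e/\phi^2)^{4\epsilon}\,Q(\gamma).
\]
\end{theorem}

\begin{proof}
By (\ref{kkt}), $\hb^t$ tends to the least squares solution. Its difference $v$ from $\beta^S$ satisfies $\ip e{Xv}=\|Xv\|_n^2$, so (\ref{opt}) gives $\inf_tD_t\le2\nu p$.

For the other term, choose units with $\tau=1$. Extend the grid to $t\le0$ by $\lambda_t=\delta^{t-1}\lambda_1$ and $\hb^t=0$, so that (\ref{pose}) holds for all integers $t$. (If $\lambda_1=0$ then $\beta^S=0$ and there is nothing to prove.) Put $E_t=\lambda_t^2s/\phi^2$ and $h=\hb^t-\beta^S$. We have $D_t=\ip e{Xh}-\sum_jg_jh_j$ and
\[
-\sum_{j\in S}g_jh_j\le\lambda_t\sqrt{sD_t}/\phi\le D_t/4+E_t .
\]
Lemma \ref{round} and (\ref{kkt}) therefore give
\begin{equation}\label{basic}
\frac{D_t}4+\sum_{j\notin S}\Big[\lambda_t\omega_j^t|\hb_j^t|-\min\{|\hb_j^t|,\tfrac12\}\Big]\le E_t .
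\end{equation}

A bracket can be negative when a false coefficient was large in the previous segment. We charge this to a logarithmic potential. Set
\[
\Lambda=\log(\mathrm e/\phi^2),\qquad\theta=(1+2\epsilon\Lambda)^{-1},\qquad K=\mathrm e^{2\epsilon\Lambda}.
\]
Minimizing over $x>0$ shows that
\begin{equation}\label{scalar}
Kx-\theta\log x\ge\theta\{1+\log(K/\theta)\}\ge\theta(1+\log K)=1 .
\end{equation}
Let $t_*$ be the last index with $\lambda_t\ge K(1+\gamma)$, and consider $t\le t_*$. For $j\notin S$ write $a=\max\{1,|\hb_j^{t-1}|\}$ and $b=|\hb_j^t|$. Then $\lambda_t\omega_j^t\ge K/a$, and
\[
Kb/a-\min\{b,\tfrac12\}\ge\theta(\log^+b-\log a)+\tfrac12\mathbf 1_{\{b>1\}} .
\]
For $b>1$ this is (\ref{scalar}) at $x=b/a$. For $b\le1$, (\ref{scalar}) at $x=1/a$ gives $Kb/a+\theta\log a\ge b(K/a+\theta\log a)\ge b$.

Let $\Phi_t=\theta\sum_{j\notin S}\log^+|\hb^t_j|$ and $N_t=\#\{j\notin S:|\hb_j^t|>1\}$. Then (\ref{basic}) yields
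\begin{equation}\label{potential}
D_t/4+N_t/2+\Phi_t\le\Phi_{t-1}+E_t .
\end{equation}
Since $\log b\le\log(1/\phi)+\phi^2b^2/4$ and $\phi^2\|h\|^2\le D_t$,
\[
\Phi_t\le\theta\Lambda(N_t/2+D_t/4)\le(N_t/2+D_t/4)/(2\epsilon).
\]
Put $R_t=\Phi_t/E_t$ and note that $E_{t-1}=(1+\epsilon)E_t$. We obtain $(1+2\epsilon)R_t\le(1+\epsilon)R_{t-1}+1$. As $R_t=0$ for $t\le1$, induction gives $R_t\le1/\epsilon$ for all $t\le t_*$. Returning to (\ref{potential}),
\[
\frac{D_t}{4E_t}\le1+(1+\epsilon)R_{t-1}-R_t\le2+R_{t-1}-R_t .
\]
Average this over the last $w=\lceil1/\epsilon\rceil$ indices up to $t_*$. One of them has $D_t\le12E_t$. For that index,
\[
\lambda_t^2\le(1+\epsilon)^wK^2(1+\gamma)^2\le4K^2(1+\gamma)^2,
\]
because $\epsilon\le3$. Hence $D_t\le48K^2(1+\gamma)^2s/\phi^2$, and if $t\le0$ then $D_t=D_1$. Restoring units, with $\tau^2=2\nu$, gives the result.
\end{proof}

\noindent{\bf Remarks}

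\rem Since $\epsilon\le6(1-\delta)$, the factor in front of $Q$ is bounded whenever $(1-\delta)\log(1/\phi)$ is. It never depends on $\gamma$, $p$, $s$ or $\nu$.

\rem On such grids GL keeps the lasso's order for $\gamma\tau\le1$. This allows concavity $\lambda\gamma$ of order one, however small $\phi^2$ is.

\rem For the lasso, every bracket in (\ref{basic}) is nonnegative while $\lambda_t\ge\tau$. Taking $\lambda_t\in[\tau,2\tau)$ gives $W(0)\le32\,Q(0)$ for all $\delta\ge1/2$. This is essentially Taddy's bound.

\section{Lower bounds}
\label{sec:lower}

The closest earlier lower bounds are those of Zhang, Wainwright and Jordan (2017). They use nearly collinear pairs of columns to show that any separable penalty has a local minimum with prediction error of order $\sigma^2s/(n\phi^2)$. They also show that randomly initialized local descent finds bad minima. These results put concave penalties on a level with the lasso. Kapetanios, Sarafidis and Ventouri (2026) give a small example in which reweighting from a lasso start stops at the wrong support. We need an example on which an entire path does far worse than the lasso.

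\subsection{No weights improve on the lasso's order}

A short adaptation of the collinear pair construction handles small $\gamma$.

\begin{theorem}\label{all}
Let $\phi\le1/4$ and $2\le s\le p/2$. There is one instance in $\mathcal C(p,s,\phi,\nu)$ on which every path with admissible weights has $D_t\ge\frac18\nu\min\{p,s/\phi^2\}$ for all $t$.
\end{theorem}

\begin{proof}
Let $k=\lfloor s/2\rfloor$ and take centered orthonormal vectors $v_i,w_i$ ($i\le k$) and $u_j$ ($j\le p-2k$). The columns are $\phi v_i\pm\sqrt{1-\phi^2}\,w_i$ and $u_j$, so the smallest eigenvalue is $2\phi^2$. Set $y=A\sum_iv_i+z\sum_ju_j$, with $z=0.9\tau$ and $A=z/(2\phi)$.

The $\ell_0$ problem separates over pairs and single columns. It drops each $u_j$ because $z^2/2<\nu$. It keeps both members of each pair because $A^2(1-\phi^2)/2>2\nu$.

Each paired column has inner product $z/2$ with $y$. By induction the pairs stay at zero, with weight one, as long as $\lambda_t\ge z/2$. Until then $D_t\ge kA^2$. Afterwards each $u_j$ has coefficient at least $z/2$, so $D_t\ge(p-2k)z^2/4$. Finally use $k\ge s/3$, $p-2k\ge p/2$ and $z^2=1.62\nu$.
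\end{proof}

\subsection{A design that traps false covariates}

Here is the idea for large $\gamma$. A false coefficient of size $h$ faces a penalty of about $\lambda/(\gamma h)$, so it can persist when $\lambda\lesssim\gamma h^2$. Noise supplies $h\approx\tau$ and can hold it in the model once $\lambda\lesssim\gamma\tau^2$. But to bring in many false covariates at once, whatever their noise, we need a far larger $\lambda$. The difficulty is to keep them through the interval between.

We use three kinds of columns. A {\it trigger} pair slightly violates the irrepresentable condition (Zhao and Yu, 2006) and brings $m$ {\it decoys} into the second segment. A {\it ladder} of signal pairs then takes over. The pairs that have not yet entered give the decoys an omitted variable bias, and their sizes are chosen so that this bias keeps $h$ above $\sqrt{\lambda/\gamma}$ until noise alone suffices.

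Fix $\phi\le1/4$, $\delta\in[1/2,1)$ and a noise unit $\varsigma>0$. Take an integer $k\ge4$ and a multiple $m$ of four, with $m+2k+2\le p$. Write $b=\sqrt{m/k}$ and $\eta=(1-\delta)/4$, and assume
\begin{equation}\label{cond}
4\le\phi b\le10^{-8}\gamma\varsigma,\qquad 2^{2^{\lfloor k/2\rfloor}}\ge20p^2/\eta .
\end{equation}
In particular $m\ge1024$. We describe the construction in units where $\varsigma=1$.

\paragraph{The ladder.} Put $\kappa=1/200$ and
\[
U_0=1,\qquad B_i=800\,U_{i-1}^2,\qquad U_i=U_{i-1}+\kappa B_i/k=U_{i-1}+4U_{i-1}^2/k .
\]
Let $I$ be the first index with $U_I\ge20p^2/\eta$. Then $I\le k$. To see this, note that
$1/U_{i-1}-1/U_i=4/(k+4U_{i-1})\ge2/k$ while $U_{i-1}\le k/4$. This cannot hold for $\lceil k/2\rceil$ steps, so $U_{\lceil k/2\rceil-1}>k/4$. The numbers $x_i=4U_i/k$ satisfy $x_i=x_{i-1}(1+x_{i-1})$. Hence $x_{\lceil k/2\rceil}>2$ and $U_k\ge x_k\ge2^{2^{\lfloor k/2\rfloor}}$.

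\paragraph{The columns.} For $n\ge p+2$, choose $p+1$ centered orthonormal vectors. Name some of them $f$, $u_1,\ldots,u_m$, $v_0,\ldots,v_I$ and $w_0,\ldots,w_I$. The other $p-m-2I-2$ are used directly as {\it padding} columns. Let $a_j=\pm1$ with $\sum_{j\le m}a_j=0$, and put $\bar u=m^{-1/2}\sum_ja_ju_j$. The remaining columns are
\begin{align*}
\text{decoys:}\quad&\chi_j=(u_j+f)/\sqrt2,&&j=1,\ldots,m,\\
\text{triggers:}\quad&\chi_0^\pm=\rho_0(v_0+f)\pm\zeta_0w_0,&&\rho_0=1/\{\sqrt2(2+\eta)\},\\
\text{ladder:}\quad&\chi_i^\pm=\rho_i(v_i+\kappa\bar u/\sqrt k)\pm\zeta_iw_i,&&\rho_i=\phi,\quad i=1,\ldots,I.
\end{align*}
Each $\zeta_i>0$ is chosen to give unit norm. Thus $\zeta_i^2\ge3/4$ and $\zeta_i\ge\rho_i\ge\phi$ for all $i\ge0$, while $2.8\le1/\rho_0\le4$.

For a coefficient vector $\beta$, write $\beta_{\rm dec}$ for the decoy part and $\beta_{\rm rest}$ for the rest, and set
\[
P_i=\rho_i(\beta_i^++\beta_i^-),\qquad N_i=\zeta_i(\beta_i^+-\beta_i^-).
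\]
These are the coordinates of $X\beta$ along $v_i$ and $w_i$. Its coordinates along the $u_j$ form the vector $\beta_{\rm dec}/\sqrt2+\kappa a\sum_{i\ge1}P_i/\sqrt{km}$. This has squared norm at least $\|\beta_{\rm dec}\|^2/4-\kappa^2\sum_{i\ge1}P_i^2$. Since $P_i^2+N_i^2\ge2\phi^2\{(\beta_i^+)^2+(\beta_i^-)^2\}$, we get
\begin{equation}\label{eig}
\|X\beta\|_n^2\ge\tfrac14\|\beta_{\rm dec}\|^2+\phi^2\|\beta_{\rm rest}\|^2 .
\end{equation}
So the smallest eigenvalue is at least $\phi^2$.

\paragraph{The response.} Let $A_0=\phi bB_{I+1}$ and $A_i=bB_i$ for $1\le i\le I$. Let $\beta^\star$ equal $A_i/(2\rho_i)$ on both members of pair $i$, for $0\le i\le I$, and zero elsewhere. Then
\[
y=X\beta^\star+\xi=A_0(v_0+f)+\sum_{i=1}^IA_i(v_i+\kappa\bar u/\sqrt k)+\xi .
\]
Write $z_j$, $\xi_f$, $\xi_i$ and $\xi_i'$ for the coordinates of the noise $\xi$ along $u_j$, $f$, $v_i$ and $w_i$.

\begin{definition}\label{regular}
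The noise is {\rm regular} if
\begin{itemize}
\item[(i)] $G_+=\{j:a_j=1,\,z_j\ge1\}$ and $G_-=\{j:a_j=-1,\,z_j\le-1\}$ each have at least $m/14$ elements;
\item[(ii)] $\sum_j(z_j-1)_+\le m/10$, $\sum_j(-z_j-1)_+\le m/10$ and $\sum_jz_j^2\le4m$;
\item[(iii)] $|\xi_f|$ and all $|\xi_i|,|\xi_i'|$ are at most $\phi b$, and the coordinates along padding columns are at most $p$ in absolute value.
\end{itemize}
\end{definition}

\subsection{The path on this design}

\begin{proposition}\label{trap}
Assume (\ref{cond}) and regular noise. Consider any admissible weights with $\omega_j^t\le1/(\gamma|\hb_j^{t-1}|)$, such as GL at any scale $\gamma'\ge\gamma$. Then every decoy in $G=G_+\cup G_-$ has $|\hb_j^t|\ge\varsigma/150$ for all $t\ge2$, and
\[
\|X(\hb^t-\beta^\star)\|_n^2\ge10^{-6}m\varsigma^2\qquad\text{for all }t\ge1 .
\]
\end{proposition}

\begin{proof}
Take $\varsigma=1$. The padding columns are orthogonal to all others, so they could affect the other coefficients only through $\lambda_1$.

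\vskip .2cm\noindent{\it Step 1: all decoys enter at $t=2$.}
Compare $y$ with $y_0=A_0(v_0+f)$. Let $\Delta$ be the norm of the projection of $y-y_0$ on the span of $f$ and all $u_j,v_i,w_i$. Then
\[
\Delta\le2b\sum_{i=1}^IB_i+2\sqrt m+\phi b\sqrt{2k+3}\le400\,bkU_I+3bk\le800\,bkU_I .
\]
Using $A_0=800\phi bU_I^2$, $k/\phi^2\le m$ and $U_I\ge20m^2/\eta$, we find
\begin{equation}\label{pert}
\Delta/\phi\le\eta A_0/(20m).
\end{equation}
The inner product of $y_0$ with a decoy is $A_0/\sqrt2$. It is smaller for a trigger and zero for a ladder column. The padding columns have inner products with $y$ of size at most $p<A_0/2$. So $|\sqrt2\lambda_1-A_0|\le\eta A_0$. In particular $\lambda_1\le A_0$, and $\mu=\sqrt2\lambda_2$ satisfies
\[
7A_0/16\le\mu\le(1-4\eta)(1+\eta)A_0 .
\]

Segment two is an ordinary lasso. We first solve it for the response $y_0$. Put $q=\eta\mu/(m+2)$ and $d=(1+\eta)\mu-q$. Give each decoy the coefficient $\sqrt2q$, each trigger $(A_0-d)/(2\rho_0)$, and the ladder zero. The residual is $dv_0+(\mu+q)f-q\sum_ju_j$. Its inner product is $\lambda_2$ with each decoy and trigger, and zero with the ladder. Also
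\[
\sqrt2q\ge\frac{\eta A_0}{2m},\qquad\frac{A_0-d}{2\rho_0}\ge\{1-(1+\eta)^2(1-4\eta)\}A_0\ge2\eta A_0 .
\]
These coefficients are positive, so (\ref{kkt}) holds and we have the solution.

Now replace $y_0$ by $y$, and let $h$ be the change in the non-padding coefficients. Monotonicity of subgradients gives $\|Xh\|_n^2\le\ip{y-y_0}{Xh}$. Hence $\|Xh\|_n\le\Delta$ and $\|h\|\le\Delta/\phi$. By (\ref{pert}), every decoy and trigger has $\hb_j^2\ge\eta A_0/(4m)\ge U_I$. The ladder gradients are at most $2\Delta<\lambda_2$ in size, so the ladder is at zero.

\vskip .2cm\noindent{\it Step 2: the induction hypothesis.}
Let $L_t=\lambda_t/(\phi b)$, so that $L_t\le B_{I+1}$. Let $i(t)$ be the number of $i\in\{1,\ldots,I\}$ with $B_i\le L_t/2$. It is nonincreasing in $t$, and
\begin{equation}\label{ladder}
L_t<2B_{i(t)+1}=1600\,U_{i(t)}^2 .
\end{equation}
We claim that for all $t\ge2$,
\begin{itemize}
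\item[(a)] ladder pairs $1,\ldots,i(t)$ have zero coefficients;
\item[(b)] both triggers and all decoys in $G$ have $|\hb^t_j|\ge U_{i(t)}/150$.
\end{itemize}
Step 1 covers $t=2$. Fix $t\ge3$ and assume the claim at $t-1$. Write
\[
U=U_{i(t)},\qquad L=\max\{L_t,4\},\qquad\psi=U/300,
\]
and note that $1\le U\le1+\kappa L_t/2\le L$. By (b), (\ref{ladder}) and (\ref{cond}), the triggers and the decoys in $G$ face penalties
\[
\lambda_t\omega_j^t\le\frac{150\lambda_t}{\gamma U}\le\frac{240000\,\phi b}{\gamma}\,U\le\psi .
\]

Evaluate $P_i$ and $N_i$ at $\hb^t$, let $r=y-X\hb^t$, and define
\[
q_j=\frac{\hb^t_j}{\sqrt2},\quad d_i=A_i-P_i,\quad H=\frac\kappa{kb}\sum_{i=1}^Id_i,\quad F=\ip rf,\quad J=\frac{\kappa\ip r{\bar u}}{\sqrt k}.
\]
Here $H$ is the omitted variable bias passed to the decoys. We have $\ip r{u_j}=z_j+a_jH-q_j$ and $F=\xi_f+d_0-\sum_jq_j$. The gradients are
\begin{align}
g_j&=(z_j+a_jH+F-q_j)/\sqrt2,\label{gdec}\\
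g_0^\pm&=\rho_0(\xi_0+d_0+F)\pm\zeta_0(\xi_0'-N_0),\label{gtrig}\\
g_i^\pm&=\phi(\xi_i+d_i+J)\pm\zeta_i(\xi_i'-N_i),\qquad i\ge1.\label{glad}
\end{align}
By (\ref{kkt}) and (\ref{gdec}), $q_j$ is $z_j+a_jH+F$ soft thresholded at $\sqrt2\lambda_t\omega_j^t$.

\vskip .2cm\noindent{\it Step 3: control of the common factor.}
Averaging (\ref{gtrig}) over the two signs gives $|\xi_0+d_0+F|\le4\psi$. Therefore
\[
\Big|\sum_jq_j+2F\Big|\le2\phi b+4\psi\le m(1+\psi)/100,
\]
where we used $2\phi b\le\sqrt m/4$ and $m\ge1024$. Suppose $F\ge0$. The negative part of any $q_j$ is at most $(-z_j-1)_++(1+|H|-F)_+$. For $j\in G_+$, the positive part is at least $(1+H+F-\sqrt2\psi)_+$. Summing, and using (i) and (ii),
\[
\frac{1+H+F-\sqrt2\psi}{14}\le\frac{1+\psi}{100}+\frac1{10}+(1+|H|-F)_+ .
\]
The case $F<0$ is symmetric, with $G_-$ in place of $G_+$. In both cases,
\begin{equation}\label{key}
1+H+|F|\le1.54+2\psi+14\,(1+|H|-|F|)_+ .
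\end{equation}
If $|F|>1+|H|$ the last term vanishes, so always $|F|\le1+|H|+2\psi$.

Since $\sum_ja_j=0$, we can write $\ip r{\bar u}=m^{-1/2}\sum_ja_j(z_j+a_jH+F-q_j)$. Soft thresholding bounds each summand by $|z_j|+|H|+|F|$, and $\sum_j|z_j|\le2m$. Thus
\begin{equation}\label{J}
|J|\le\kappa b\,(3+2|H|+2\psi).
\end{equation}

\vskip .2cm\noindent{\it Step 4: the low ladder pairs stay out.}
Averaging (\ref{glad}) gives $|d_i|\le bL+b/4+|J|$ for $i\ge1$. Hence $|H|\le\kappa\{L+\frac14+\kappa(3+2|H|+2\psi)\}$. With $L\ge4$ and $\psi\le L/300$, this and (\ref{J}) imply
\begin{equation}\label{crude}
|H|\le L/100,\qquad|J|\le\kappa bL .
\end{equation}
For $i\ge1$ put $Y_i=A_i+\xi_i+J$. Multiply (\ref{glad}) by the two coefficients of pair $i$ and add. By (\ref{kkt}), dropping the superscript $t$,
\begin{equation}\label{pair}
P_i^2+N_i^2+\lambda_t\big(\omega_i^+|\hb_i^+|+\omega_i^-|\hb_i^-|\big)=P_iY_i+N_i\xi_i' .
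\end{equation}
Suppose $1\le i\le i(t)$. Then $L=L_t\ge1600$, and both weights equal one by (a) at $t-1$. The right side of (\ref{pair}) is at most $|\hb_i^+|+|\hb_i^-|$ times
\[
\phi|Y_i|+|\xi_i'|\le\phi b\,(L/2+1/4+\kappa L+1)<\lambda_t .
\]
So both coefficients vanish, which proves (a).

\vskip .2cm\noindent{\it Step 5: the bias is large enough.}
For every $i\ge1$, (\ref{pair}) and the Cauchy--Schwarz inequality give $|P_i|\le|Y_i|+|\xi_i'|$. Hence $d_i\ge-|J|-b/2$. For $1\le i\le i(t)$ we have $d_i=bB_i$, and these terms contribute exactly $U-1$ to $H$. With (\ref{J}),
\[
H+2\kappa^2|H|\ge U-1-\kappa/2-\kappa^2(3+2\psi)\ge U-1-0.6\,\kappa U .
\]
The left side is increasing in $H$, and at $H=U-1-\kappa U$ it is at most $U-1-0.99\kappa U$. So $H\ge U-1-\kappa U$, which gives
\begin{equation}\label{H}
1+H\ge0.995\,U,\qquad|H|-H\le U/100 .
\end{equation}

\vskip .2cm\noindent{\it Step 6: the decoys and triggers stay in.}
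Let $\Gamma=1+H-|F|$, and suppose that $\Gamma\le U/100$. By (\ref{H}), the left side of (\ref{key}) is $2(1+H)-\Gamma\ge1.98U$. The right side is
\[
1.54+2\psi+14(\Gamma+|H|-H)_+\le1.83\,U .
\]
This contradiction shows that $\Gamma>U/100$. Each $j\in G$ has $a_j(z_j+a_jH+F)\ge\Gamma$, and so
\[
|\hb_j^t|\ge\sqrt2\,\Gamma-2\psi\ge U/150 .
\]

For the triggers, note that $L\le A_0$ and that $1$, $\phi b$ and $U$ are all at most $A_0/800$. Step 3 and (\ref{crude}) give $|d_0|\le1+L/100+\phi b+6\psi\le A_0/10$. The two coefficients therefore sum to $(A_0-d_0)/\rho_0\ge2A_0$. Taking the difference in (\ref{gtrig}) shows that they differ by at most $2(\phi b+\psi)\le A_0/10$. Both exceed $A_0/2\ge U$. This proves (b) and completes the induction.

\vskip .2cm
Finally, $|G|\ge m/7$ and $\beta^\star$ vanishes on the decoys. For $t\ge2$, (b) and (\ref{eig}) give $\|X(\hb^t-\beta^\star)\|_n^2\ge m/(28\cdot150^2)\ge10^{-6}m$. For $t=1$ the distance is at least $A_0^2\ge m$.
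\end{proof}

\subsection{The worst-case distance}

It remains to choose noise for which $\beta^\star$ is the $\ell_0$ oracle.

\begin{theorem}\label{lower}
There is a universal $c>0$ with the following property. If $\phi\le1/4$, $\delta\in[1/2,1)$ and
\begin{equation}\label{srange}
5+4\log_2\log_2\frac{80p^2}{1-\delta}\le s\le\frac p2,
\end{equation}
then $W(\gamma)\ge c\,Q(\gamma)$ for all $\gamma\ge0$ and $\nu>0$.
\end{theorem}

\begin{proof}
Take $k=\lfloor s/2\rfloor-1$ and $\varsigma=\tau/2$. By (\ref{srange}), $k\ge\max\{4,s/3\}$, and $\lfloor k/2\rfloor\ge(s-5)/4$ gives the second condition in (\ref{cond}). Let
\begin{equation}\label{m0}
m_0=\min\{p/2,~10^{-16}k\gamma^2\varsigma^2/\phi^2\}.
\end{equation}
Since $Q(\gamma)$ is at most a constant times $\nu m_0+Q(0)$, Theorem \ref{all} leaves us to show that $W(\gamma)\ge c'\nu m_0$. If $m_0<32k/\phi^2$, this too follows from Theorem \ref{all}.

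Otherwise let $m$ be the largest multiple of four not exceeding $m_0$. Then $m\ge m_0/2$, (\ref{cond}) holds, and $m+2k+2\le p$. In units where $\varsigma=1$ we have $\nu=2$. Take $\xi=\sum_jz_ju_j$, with $z_j=\pm1$ equally often within each sign class of $a$. This noise is regular, and $\sum_ja_jz_j=0$.

The $\ell_0$ objective at $\beta^\star$ is $m/2+4(I+1)$. Consider any $\beta$, with decoy support $T$, and define $H$ from $\beta$ as in Step 2. Then
\[
\|y-X\beta\|_n^2\ge\sum_{j\notin T}(z_j+a_jH)^2+\sum_{i=0}^I\{(A_i-P_i)^2+N_i^2\},
\]
where the first sum is over decoys. We have $|\sum_{j\notin T}a_jz_j|\le\min\{|T|,m-|T|\}$. Minimizing over $H$ then shows that the first sum is at least $m-2|T|$. Together with their penalty $2|T|$, the decoys contribute at least $m/2+|T|$ to the objective.

A pair with two nonzero coefficients contributes its penalty of $4$. A pair with a zero coefficient has $|N_i|\ge|P_i|$, so it contributes at least $A_i^2/4>4$ through the loss. Hence $\beta^\star$ is an $\ell_0$ oracle, with support size $2I+2\le s$. Proposition \ref{trap} now gives $W(\gamma)\ge10^{-6}m\varsigma^2\ge10^{-7}\nu m_0$.
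\end{proof}

\noindent{\bf Remarks}

\rem Theorems \ref{upper} and \ref{lower} give the order stated in the abstract. If $\gamma$ is also chosen in hindsight, Theorem \ref{all} and the bound on $W(0)$ show that the worst case has the order of the lasso's.

\rem Condition (\ref{srange}) is mild. For $p=10^6$ and a grid that falls to $0.01\lambda_1$ in 100 segments, it asks for $s\ge28$. Refining the grid escapes the theorem only when $1-\delta$ is doubly exponentially small in $s$.

\rem After $\lambda_2$, Proposition \ref{trap} uses only that the penalty levels do not increase. Levels may be repeated. Reweighting any number of times at each level therefore does not remove the decoys.

\rem The nonzero entries of $\beta^\star/\varsigma$ are bounded by a polynomial in $p/(1-\delta)$, since $U_I\le2(20p^2/\eta)^2$ and $1/\phi\le b\le p$.

\rem At $\gamma=\infty$, where nonzero coefficients get weight zero, two signals suffice. Remove the ladder and padding and let $A_0$ be large. By the calculation in Step 1, all covariates enter the second segment, and the third is least squares. On a fixed grid, this limit can thus behave very differently from selection of one variable at a time.

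\section{Gaussian example}
\label{sec:gauss}

Proposition \ref{trap} does not depend on exact ties or adversarial residuals. Suppose now that $y\sim{\rm N}(X\beta^\star,\sigma^2I_n)$, where $X$ is standardized with smallest Gram eigenvalue at least $\phi^2$ and $\|\beta^\star\|_0\le s\le p$. Let
\[
\mathcal E=\inf_t\|X(\hb^t-\beta^\star)\|_n^2
\]
be the smallest prediction error on the GL path.

\begin{theorem}\label{gauss}
Let $\delta\in[1/2,1)$ and $\epsilon=\delta^{-2}-1$.
\begin{itemize}
\item[(a)] For every such model, with probability at least $1-1/p$,
$\mathcal E\le196\,(\mathrm e/\phi^2)^{4\epsilon}Q(\gamma)$, where $Q$ is evaluated at $\nu=4\sigma^2\log(2p)/n$.
\item[(b)] There are universal $c,C>0$ such that, if $\phi\le1/4$, $n\ge p+2$, (\ref{srange}) holds and
\[
M:=\min\Big\{p,~\frac{s\gamma^2\sigma^2}{n\phi^2}\Big\}\ge\frac{Cs\log p}{\phi^2},
\]
then some such model has $\mathcal E\ge cM\sigma^2/n$ with probability at least $1-1/p$.
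\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $S$ be the support of $\beta^\star$ and let $\beta^S$ be least squares on $S$. The proof of Theorem \ref{upper} for $\lambda_1>0$ uses $\ell_0$ optimality only through (\ref{opt}). That inequality holds if, for every $T\subseteq S^c$, the projection of $e$ on the columns in $S\cup T$ has squared norm at most $\tau^2|T|$. This squared norm is $\sigma^2/n$ times a chi-squared variable with $|T|$ degrees of freedom. By Chernoff's bound, it exceeds $\tau^2|T|$ with probability at most $\{\sqrt2/(4p^2)\}^{|T|}$. The sum over nonempty $T$ is at most $1/(2p)$. Likewise, $\|X(\beta^S-\beta^\star)\|_n^2\le s\tau^2\le2Q(\gamma)$ except with probability $1/(2p)$. The triangle inequality finishes the proof.

(b) Take $k=\lfloor s/2\rfloor-1$ and $\varsigma=\sigma/\sqrt n$. Let $m$ be the largest multiple of four not exceeding $m_0$ in (\ref{m0}). For large $C$ we have $m\ge c'M$ and $\phi^2b^2\ge16\log p$, so (\ref{cond}) holds. In units of $\varsigma$, the noise coordinates are independent standard normals. For such a variable $z$,
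\[
\tfrac12\Pr(z\ge1)>0.079>1/14,\qquad\mathbb E(z-1)_+<0.084,\qquad\mathbb Ez^2=1 .
\]
By Chernoff's bound, conditions (i) and (ii) of Definition \ref{regular} fail with probability at most $5\mathrm e^{-c''m}$. Condition (iii) fails with probability at most $2(2k+3)p^{-8}+2p\,\mathrm e^{-p^2/2}$. For large $C$ the total is below $1/p$. Apply Proposition \ref{trap}.
\end{proof}

\noindent{\bf Remarks}

\rem In the range of (b), the two bounds differ by at most a constant times $(\mathrm e/\phi^2)^{4\epsilon}\log^2p$.

\rem The example in the introduction is (b) with $\phi=1/4$ and the smallest $s$ allowed by (\ref{srange}). The comparison with the lasso is (a) at $\gamma=0$.

\section{Discussion}
\label{sec:disc}

Taddy suggests that larger $\gamma$ can be used when $n$ is large or $\sigma$ is small. Our results give the exact scale. Below the least squares ceiling, and under the stated conditions, GL keeps the lasso's worst-case order if and only if $\gamma\sqrt\nu$ is bounded. At the $C_p$ penalty $\nu=\sigma^2/n$, this means $\gamma=O(\sqrt n/\sigma)$. Beyond that scale no rule for selecting $\lambda$ is a safeguard, which is a reason to include a small $\gamma$ in any search.

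These are worst-case statements, and the constants in Section \ref{sec:lower} are far too conservative to predict behavior on a given dataset. The upper bound assumes full column rank. The trap does not cover SCAD or MCP weights, which fall only once a coefficient is of order $\lambda$. We have not determined whether the lower limit on $s$ is necessary, whether the extra power of $\phi$ on coarse grids can be removed, or which logarithmic factors are correct under Gaussian noise.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Cand\`es, E., M. Wakin and S. Boyd (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. {\it J. Fourier Anal. Appl.} 14.
\item Feng, L. and C.-H. Zhang (2019). Sorted concave penalized regression. {\it Ann. Statist.} 47. arXiv:1712.09941.
\item Kapetanios, G., V. Sarafidis and A. Ventouri (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.
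\item Loh, P.-L. and M. Wainwright (2015). Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. {\it J. Mach. Learn. Res.} 16.
\item Pan, Z. and C. Zhang (2015). Relaxed sparse eigenvalue conditions for sparse estimation via non-convex regularized regression. {\it Pattern Recognition} 48. arXiv:1306.3343.
\item Soubies, E., L. Blanc-F\'eraud and G. Aubert (2015). A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. {\it SIAM J. Imaging Sci.} 8.
\item Taddy, M. (2017). One-step estimator paths for concave regularization. {\it J. Comput. Graph. Statist.} 26. arXiv:1308.5623.
\item Wang, Z., H. Liu and T. Zhang (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. {\it Ann. Statist.} 42.
\item Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. {\it Statist. Sci.} 27.
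\item Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. {\it J. Mach. Learn. Res.} 11.
\item Zhang, Y., M. Wainwright and M. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. {\it Electron. J. Statist.} 11. arXiv:1503.03188.
\item Zhao, P. and B. Yu (2006). On model selection consistency of lasso. {\it J. Mach. Learn. Res.} 7.
\item Zou, H. and R. Li (2008). One-step sparse estimates in nonconcave penalized likelihood models. {\it Ann. Statist.} 36.
\end{list}

\end{document}
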